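# EXTREME POINTS OF CONSTRAINED SETS OF RANDOMIZED STRATEGIES: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-Hernández and Hernández-Lerma stated a two-part theorem on the extreme points of a set of randomized strategies defined by $n$ integral constraints. Their state space is an arbitrary topological space, and every Borel probability measure on their action space is assumed regular and $\tau$-smooth. The first part says that each extreme point is a mixture of at most $n+1$ deterministic strategies with linearly independent cost vectors (augmented by a coordinate 1). We prove it, under the same hypotheses, by one perturbation and one induction, using no theorem of convex analysis. The second part, a converse for equality constraints, is false. We give a counterexample with two states and two actions, and replace that part by a necessary and sufficient condition for extremality.

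**Key words.** randomized strategies, stochastic kernels, extreme points, moment constraints

**AMS subject classifications.** 90C25, 46A55, 90C40

## 1. Introduction

In allocation problems and in constrained control, a decision maker who must keep several expected costs within bounds may gain by choosing actions at random. Optimal strategies are usually sought among the extreme points of the feasible set, so one wants to know how much randomization an extreme point can involve.

**The constrained problem.** A state $x\in X$ is drawn from a probability measure (p.m.) $\nu$, and an action $a\in A$ is then drawn from a p.m. $\varphi(\cdot|x)$. Let $\Delta$ be the set of strategies $\varphi$ under which given costs $c_1,\dots,c_n$ are integrable and have expectations at most $b_1,\dots,b_n$. Suppose that every Borel p.m. on $A$ is regular and $\tau$-smooth. The main theorem of González-Hernández and Hernández-Lerma [6, Theorem 2.6] makes two assertions.

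(a) The set $\Delta$ is convex, and each of its extreme points is a mixture of at most $n+1$ deterministic strategies whose vectors of expected costs, augmented by a coordinate 1, are linearly independent.

(b) When the constraints are equalities, the extreme points are exactly the mixtures of this kind.

**Contributions of this paper.** We prove (a) at full strength (Theorem 2.4). The proof, in section 3, is self-contained. A perturbation shows that the strategies dominated by an extreme point span a space of dimension at most $n+1$. An induction on this dimension then extracts the deterministic strategies one at a time, and they come out linearly independent.

Assertion (b) cannot be proved, because it is false even for feasible mixtures (Example 2.5). The inclusion it shares with (a) is true. For the reverse inclusion, the independence test must also be applied to the strategies obtained by switching, from state to state, among the components of the mixture. With this change, and under the same hypotheses, we characterize the extreme points for both equality and inequality constraints (Theorem 2.7, proved in section 4).

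**Related literature.** For a single p.m. in place of a strategy, the result is due to Karr [8] and Winkler [14]; Pinelis [10] gives an elementary proof by maximal partitions. The abstract form of (a) goes back to Dubins [3] and to von Weizsäcker and Winkler [13].

The argument in [6] asserts that the set of all strategies is a Choquet simplex and identifies its extreme points. It then passes to a hereditary subcone, obtains linear compactness from a theorem of Kendall, and applies [14, Proposition 2.1]. The simplex assertion [6, Lemma 3.3] is incorrect: with two states and two actions the strategies form a square.

The shortest earlier route to (a) that we know uses the recent proof of the abstract theorem by Henrion, Kružík, and Weis [7, Proposition 3.2(1)]. They show that the constraint map is injective on the face generated by an extreme point. They deduce that this face is compact, and apply the theorems of Minkowski and Carathéodory. To reach (a), one must also check that the integrable strategies form a linearly compact set whose extreme points are deterministic. We keep only the first of these steps: Lemma 3.1 is their injectivity criterion [7, Theorem 2.6(1)], expressed through domination as in [1, Proposition 2.3]. All the other steps are replaced by the induction in Lemma 3.2.

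That induction combines two familiar devices. One is conditioning on an event, the usual way to show that extreme p.m.'s take only the values 0 and 1. The other is subtracting the largest possible multiple of a deterministic object, as in the usual proof of Birkhoff's theorem [2] and in the splitting of policies in [5, 9]. We condition, at each state, on the likelier of an event and its complement. This keeps domination uniform in the state, so no preliminary study of the states where randomization occurs is needed.

Related results for Markov control processes appear in [4, 9, 11]. In particular, López-Caro, Jonsson, and Calvo-Fullana [9] characterize extreme feasible flows on Borel spaces by a rank condition, of which Theorem 2.7 is a one-stage analogue for general spaces. The failure of the abstract converse for quadrilaterals is noted in [7, Example 3.3], and Example 2.5 realizes it with strategies.

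## 2. Constrained sets of strategies

We work in the setting of [6]. Let $X$ and $A$ be topological spaces with Borel $\sigma$-algebras $\mathcal B(X)$ and $\mathcal B(A)$. Each state $x$ has a nonempty set $A(x)\in\mathcal B(A)$ of feasible actions, and $\mathbb K:=\{(x,a): a\in A(x)\}$.

**Definition 2.1.** A *(randomized) strategy* is a function $\varphi(D|x)$ of $x\in X$ and $D\in\mathcal B(A)$ that is measurable in $x$ and is, for each $x$, a p.m. with $\varphi(A(x)|x)=1$. The set of strategies is $\Phi$. The set of measurable $f:X\to A$ with $f(x)\in A(x)$ for all $x$ is $\mathbb F$. Each $f\in\mathbb F$ is identified with the *deterministic strategy* $\delta_f(D|x):=1_D(f(x))$.

Strategies are real functions on $X\times\mathcal B(A)$. Sums, inequalities, and linear independence are understood pointwise, with no exceptional null sets.

**Assumption 2.2.** Every p.m. $\mu$ on $\mathcal B(A)$ is

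(a) *regular*: $\mu(D)=\sup\{\mu(F):F\subset D,\ F\text{ closed}\}$ for all $D\in\mathcal B(A)$;

(b) *$\tau$-smooth*: $\mu(\bigcap_\gamma F_\gamma)=\inf_\gamma\mu(F_\gamma)$ for every decreasing net of closed sets $F_\gamma$.

Fix a p.m. $\nu$ on $X$, real numbers $b_1,\dots,b_n$, and measurable functions $c_1,\dots,c_n:\mathbb K\to\mathbb R$. We take measurability with respect to the product $\sigma$-algebra; its only role is to ensure that the iterated integrals below are defined. Let $\Delta$ be the set of $\varphi\in\Phi$ such that, for $i=1,\dots,n$,

$$\int_X\int_{A(x)}|c_i(x,a)|\,\varphi(da|x)\,\nu(dx)<\infty \tag{2.1}$$

and

$$J_i(\varphi):=\int_X\int_{A(x)}c_i(x,a)\,\varphi(da|x)\,\nu(dx)\le b_i. \tag{2.2}$$

Let $\Delta_=$ be the subset on which all the inequalities (2.2) are equalities. If a point of $\Delta_=$ is the midpoint of two points of $\Delta$, both lie in $\Delta_=$. Hence the sets of extreme points satisfy

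$$\operatorname{ex}(\Delta_=)=\Delta_=\cap\operatorname{ex}(\Delta). \tag{2.3}$$

On the linear span of the strategies satisfying (2.1), define the linear map

$$v(q):=\big(J_1(q),\dots,J_n(q),\,q(A|x)\big)\in\mathbb R^{n+1}.$$

The last coordinate does not depend on $x$. In particular, when $\delta_f$ satisfies (2.1),

$$v(\delta_f)=\Big(\int c_1(x,f(x))\,\nu(dx),\dots,\int c_n(x,f(x))\,\nu(dx),\,1\Big).$$

**Definition 2.3.** A strategy $\varphi$ is a *mixture* of $f_1,\dots,f_m\in\mathbb F$ if

$$\varphi=\sum_{j=1}^m\alpha_j\delta_{f_j},\qquad \alpha_j>0,\qquad \sum_{j=1}^m\alpha_j=1. \tag{2.4}$$

We write $\mathcal R^0_{n+1}$ for the set of mixtures (2.4) with $m\le n+1$ for which $v(\delta_{f_1}),\dots,v(\delta_{f_m})$ are defined and linearly independent.

The following is part (a) of [6, Theorem 2.6].

**Theorem 2.4.** *Under Assumption 2.2, the set $\Delta$ is convex and $\operatorname{ex}(\Delta)\subset\mathcal R^0_{n+1}$.*

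By (2.3), it follows that $\operatorname{ex}(\Delta_=)\subset\Delta_=\cap\mathcal R^0_{n+1}$. Part (b) of [6, Theorem 2.6] requires the reverse inclusion, which fails.

**Example 2.5.** Let $X=\{1,2\}$ and $A=A(x)=\{0,1\}$ be discrete, and let $\nu$ be uniform. Take $n=1$, $c_1(x,a)=a$, and $b_1=1/2$. Identify $\varphi$ with $(p_1,p_2)\in[0,1]^2$, where $p_x=\varphi(\{1\}|x)$. Then $\Delta_=$ is the segment $p_1+p_2=1$.

The strategy $(1/2,1/2)$ is a mixture of $f_1\equiv0$ and $f_2\equiv1$. Their vectors $v(\delta_{f_1})=(0,1)$ and $v(\delta_{f_2})=(1,1)$ are linearly independent, so this strategy belongs to $\Delta_=\cap\mathcal R^0_2$. It is not extreme, since it is the midpoint of the segment.

Adding the constraint $c_2=-c_1$, $b_2=-1/2$ gives a counterexample in which every member of $\Delta$ satisfies (2.2) with equality. Since $\nu$ charges both states, identifying strategies that agree almost everywhere does not help.

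The endpoints of this segment use $f_1$ at one state and $f_2$ at the other. Such strategies are what the test in (b) overlooks.

**Definition 2.6.** A *splice* of $f_1,\dots,f_m\in\mathbb F$ is a function $g\in\mathbb F$ such that $g=f_j$ on $X_j$, for some Borel partition $X_1,\dots,X_m$ of $X$. Empty cells are allowed.

**Theorem 2.7.** *Suppose that Assumption 2.2 holds, and let $\varphi\in\Delta$. Put $I:=\{i:J_i(\varphi)=b_i\}$, and let $v_I$ be $v$ with the coordinates $J_i$, $i\notin I$, deleted. Then $\varphi\in\operatorname{ex}(\Delta)$ if and only if $\varphi$ is a mixture of some $f_1,\dots,f_m\in\mathbb F$ with the following property:*

(S) *If $g_1,\dots,g_r$ are splices of $f_1,\dots,f_m$ and $\delta_{g_1},\dots,\delta_{g_r}$ are linearly independent, then so are $v_I(\delta_{g_1}),\dots,v_I(\delta_{g_r})$.*

*When $\varphi$ is extreme, every representation (2.4) of $\varphi$ has property (S).*

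**Remark 2.8.** By (2.3), Theorem 2.7 with $v_I=v$ characterizes $\operatorname{ex}(\Delta_=)$. If $A(x)$ is a singleton for all states but one, the only splices are the $f_j$ themselves. In that case $\operatorname{ex}(\Delta_=)=\Delta_=\cap\mathcal R^0_{n+1}$, as asserted in [6]. Taking $X$ to be a single point recovers the characterization in [8, 14] for the set of all p.m.'s on $A$.

## 3. Proof of Theorem 2.4

For $\psi,\chi\in\Phi$, say that $\psi$ *dominates* $\chi$ if $\chi\le k\psi$ for some constant $k>0$. Let $L(\psi)$ be the linear span of the strategies dominated by $\psi$. Then

$$\text{each } q\in L(\psi)\text{ satisfies } |q|\le k\psi \text{ for some } k>0. \tag{3.1}$$

If $\psi$ dominates $\chi$, then $L(\chi)\subset L(\psi)$. Condition (2.1) passes to dominated strategies, so $v$ is defined on $L(\varphi)$ for every $\varphi\in\Delta$.

**Lemma 3.1.** *If $\varphi\in\operatorname{ex}(\Delta)$, then $v$ is injective on $L(\varphi)$.*

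*Proof.* Let $q\in L(\varphi)$ satisfy $v(q)=0$, and choose $k$ with $|q|\le k\varphi$. The kernels $\varphi\pm q/k$ lie between $0$ and $2\varphi$ and have the same total mass and expected costs as $\varphi$. Both therefore belong to $\Delta$. Their midpoint is $\varphi$, so $q=0$. $\square$

**Lemma 3.2.** *Under Assumption 2.2, every $\psi\in\Phi$ with $\dim L(\psi)<\infty$ is a mixture of linearly independent deterministic strategies.*

*Proof.* Suppose first that $\psi$ takes only the values 0 and 1; here the argument is standard (cf. [12, Theorem 11.1]). Fix $x$. The closed sets of $\psi(\cdot|x)$-measure one form a decreasing net. By $\tau$-smoothness their intersection has measure one, so it contains a point $f(x)$. By regularity, every Borel set of measure one contains $f(x)$. Taking complements gives $\psi(\cdot|x)=\delta_{f(x)}$. In particular $f(x)\in A(x)$, and $f^{-1}(D)=\{x:\psi(D|x)=1\}$ is Borel for each Borel $D$. Thus $\psi=\delta_f$ with $f\in\mathbb F$.

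We now use induction on $\dim L(\psi)$, and may assume that $0<\psi(C|z)<1$ for some $z\in X$ and $C\in\mathcal B(A)$. Let $C_x:=C$ if $\psi(C|x)\ge1/2$, and $C_x:=A\setminus C$ otherwise. Then

$$\psi'(D|x):=\frac{\psi(D\cap C_x|x)}{\psi(C_x|x)}$$

is a strategy, and $\psi'\le2\psi$. Since $\psi'(A\setminus C_z|z)=0<\psi(A\setminus C_z|z)$, (3.1) gives $\psi\notin L(\psi')$. Hence $L(\psi')\subsetneq L(\psi)$. By induction $\psi'$ is a mixture, so it dominates some $\delta_f$, and therefore so does $\psi$.

Let $\alpha>0$ be the largest number with $\alpha\delta_f\le\psi$. We have $\alpha<1$, because $\psi\ne\delta_f$ and both have total mass one. Thus

$$\psi'':=\frac{\psi-\alpha\delta_f}{1-\alpha}$$

is a strategy dominated by $\psi$. Moreover $\delta_f\notin L(\psi'')$, for $\delta_f\le k\psi''$ would give $\big(\alpha+(1-\alpha)/k\big)\delta_f\le\psi$. Hence $L(\psi'')\subsetneq L(\psi)$.

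By induction, $\psi''$ is a mixture of linearly independent deterministic strategies. These lie in $L(\psi'')$, so they remain independent when $\delta_f$ is added. The identity $\psi=\alpha\delta_f+(1-\alpha)\psi''$ finishes the induction. $\square$

**Completion of the proof.** The set $\Delta$ is convex because the integrals in (2.1) and (2.2) are affine in $\varphi$. Let $\varphi\in\operatorname{ex}(\Delta)$. By Lemma 3.1, $\dim L(\varphi)\le n+1$. By Lemma 3.2, $\varphi$ is a mixture of linearly independent $\delta_{f_1},\dots,\delta_{f_m}$, all of which lie in $L(\varphi)$. By Lemma 3.1 again, their images $v(\delta_{f_j})\in\mathbb R^{n+1}$ are linearly independent. In particular $m\le n+1$, and $\varphi\in\mathcal R^0_{n+1}$. $\square$

## 4. Proof of Theorem 2.7

Given a mixture $\varphi$ as in (2.4), let $S$ be the linear span of the strategies $\delta_g$, where $g$ ranges over the splices of $f_1,\dots,f_m$. Since $\delta_g\le\varphi/\min_j\alpha_j$, we have $S\subset L(\varphi)$. Property (S) says precisely that $v_I$ is injective on $S$. The next lemma uses a maximal partition, in the manner of [10].

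**Lemma 4.1.** *If $\dim S<\infty$, then $S=L(\varphi)$.*

*Proof.* Let $\psi\in\Phi$ be dominated by $\varphi$; we must show that $\psi\in S$. Fix $x$, and let $\delta_{a_1},\dots,\delta_{a_s}$ be the distinct measures among the $\delta_{f_j(x)}$. There is a Borel partition $E_1,\dots,E_s$ of $A$ with $a_t\in E_t$. A Borel subset of $E_t$ that misses $a_t$ is null for $\varphi(\cdot|x)$, hence for $\psi(\cdot|x)$. Therefore

$$\psi(\cdot|x)\ \text{is a convex combination of}\ \delta_{f_1(x)},\dots,\delta_{f_m(x)}. \tag{4.1}$$

Let $Z$ be the set of states at which these $m$ Dirac measures are not all equal. We do not need $Z$ to be Borel. If $Z$ is empty, then $\psi=\delta_{f_1}\in S$.

Otherwise, consider a Borel partition $B_1,\dots,B_r$ of $X$ in which every cell meets $Z$. Let $g_{lj}$ be the splice equal to $f_j$ on $B_l$ and to $f_1$ elsewhere, and put $q_{lj}:=\delta_{g_{lj}}-\delta_{f_1}\in S$. Each $q_{lj}$ vanishes at the states outside $B_l$, and for each $l$ some $q_{lj}$ is nonzero. Hence $r\le\dim S$, and we may choose the partition with $r$ maximal.

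By maximality, no Borel set splits any $B_l\cap Z$ into two nonempty parts. Every Borel function $X\to\mathbb R$ is therefore constant on $B_l\cap Z$, and so is every strategy. Let $w_{l1},\dots,w_{lm}$ be weights given by (4.1) at one point of $B_l\cap Z$. Then

$$\psi(\cdot|x)=\sum_{j=1}^m w_{lj}\,\delta_{f_j(x)}\qquad\forall x\in B_l .$$

Indeed, on $B_l\cap Z$ this follows from constancy, and off $Z$ both sides equal $\delta_{f_1(x)}$ by (4.1). Consequently $\psi=\delta_{f_1}+\sum_{l,j}w_{lj}q_{lj}\in S$. $\square$

**Completion of the proof.** Let $\varphi\in\operatorname{ex}(\Delta)$. By Theorem 2.4 it is a mixture. The proof of Lemma 3.1 applies with $v_I$ in place of $v$, because for large $k$ the strategies $\varphi\pm q/k$ still satisfy the constraints that are strict at $\varphi$. Thus $v_I$ is injective on $L(\varphi)\supset S$, and every representation (2.4) has property (S).

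Conversely, suppose that some representation has property (S). Then $\dim S\le n+1$, so by Lemma 4.1 the map $v_I$ is injective on $L(\varphi)$. Let $\varphi=(\psi_1+\psi_2)/2$ with $\psi_1,\psi_2\in\Delta$. Both strategies lie in $L(\varphi)$, and both satisfy the constraints indexed by $I$ with equality. Hence $v_I(\psi_1)=v_I(\psi_2)$, so $\psi_1=\psi_2$ and $\varphi$ is extreme. $\square$

## 5. Concluding remarks

Topology entered the proofs only in the first paragraph of the proof of Lemma 3.2. Theorems 2.4 and 2.7 therefore hold for arbitrary measurable spaces $X$ and $A$, provided that every p.m. on $A$ taking only the values 0 and 1 is a Dirac measure. Singletons in $X$ need not be measurable, and the closedness of $\mathbb K$ assumed in [6] is not needed.

The applications in sections 5 and 6 of [6] invoke part (a) of the theorem and a variant of it modulo null sets, but not part (b). We have not reexamined those applications. The identity $\operatorname{ex}(\Delta)=\mathcal R^0_{n+1}$ quoted in section 7 of [6] should be replaced by the inclusion in Theorem 2.4.
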